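# Finite Termination of a Feasible-Start Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

## — A Difference-of-Squares Approach —

**Abstract.** Evens, Latafat, Themelis, Suykens and Patrinos showed that an augmented Lagrangian method started at a feasible point finds an approximate KKT pair of a nonconvex, nonsmooth, equality constrained problem in finitely many iterations. We give a simpler proof of this theorem, for the same algorithm and under the same assumptions. Until the method stops, the sum of two consecutive multiplier norms is at least a constant times the penalty, while the difference of their squares is at most a constant times the penalty. On dividing, the penalty cancels. Multipliers and penalties therefore grow at most linearly, and termination follows. The same estimate covers nonmonotone penalties and yields a bound of $O(\log^2(1/\varepsilon))$ outer iterations for the original algorithm.

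## I. Introduction

Augmented Lagrangian methods (ALMs) replace a constrained problem with a sequence of unconstrained ones. This note concerns their termination on the following class of problems.

**Main problem.** Let $f:\mathbb R^n\to\overline{\mathbb R}$ be proper, lower semicontinuous and bounded below, and let $F:\mathbb R^n\to\mathbb R^p$ be locally Lipschitz with a zero in $\operatorname{dom}f$. The task is to

$$
\operatorname*{minimize}_{z\in\mathbb R^n}\ f(z)\quad\text{subject to}\quad F(z)=0. \tag{1}
$$

Without convexity, the iterates of an ALM may stay away from the feasible set. One remedy is to use a known feasible point to keep the augmented Lagrangian bounded above along the iterates. Lu and Zhang [7] combine this device with a penalty that is forced to outgrow the multipliers; see also [2, Ex. 4.12]. For smooth problems, Grapiglia and Yuan [5] instead raise the penalty to at least $(k+1)^\alpha$, with $\alpha>1$, whenever iteration $k$ makes too little progress. Motivated by neural network training, Evens et al. [4] relaxed the progress test and proved finite termination in the generality of (1). Adeoye, Latafat and Bemporad [1] later treated a proximal variant with smooth equality and inequality constraints.

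The analyses in [1, 4, 5] all rest on the ratio $\|\lambda^k\|^2/\beta_k$ of the squared multiplier norm to the penalty. They bound this ratio using the monotonicity of the penalty, and then examine the constraint violation at the iterations where the penalty has increased. We work with the plain norm $\|\lambda^k\|$, whose increments admit a bound that does not involve the penalty.

### A. Contributions

**1)** We give a short proof of [4, Thm. 1] at full strength. Termination follows from dividing one inequality by another. The stationarity argument follows the route of [4], with a one-line identity in place of the auxiliary lemma used there. The only external result is a textbook sum rule for subdifferentials, which plays no part in termination.

**2)** The same estimate shows that superlinear penalty growth forces termination even without monotonicity, and an example shows that linear growth does not. The estimate also gives an explicit bound on the number of iterations. None of these additions is needed for the main theorem.

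### B. Organization

Section II states the algorithm and the theorem. Section III compares the new argument with the earlier ones and records its consequences. Complete proofs are in the Appendix.

### C. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|\cdot\|_\infty\le\|\cdot\|$ for the maximum norm. We set $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ and $\operatorname{dom}f=\{z: f(z)<\infty\}$. The symbol $\partial$ denotes the limiting subdifferential [9, Def. 8.3], which reduces to the gradient for continuously differentiable functions. A point $z\in\operatorname{dom}g$ is *$\varepsilon$-stationary* for $g$ if $\|v\|_\infty\le\varepsilon$ for some $v\in\partial g(z)$.

## II. The feasible-start ALM algorithm

The augmented Lagrangian of (1) with penalty $\beta$ is

$$
\mathcal L_\beta(z,\lambda):=f(z)+\langle\lambda,F(z)\rangle+\tfrac\beta2\|F(z)\|^2, \tag{2}
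$$

and $\mathcal L:=\mathcal L_0$ is the ordinary Lagrangian. We call $(z,\lambda)$ an *$\varepsilon$-KKT pair* if $z$ is $\varepsilon$-stationary for $\mathcal L(\cdot,\lambda)$ and $\|F(z)\|_\infty\le\varepsilon$. The method under study is [4, Alg. 1].

---

**Algorithm 1.** Feasible-start ALM for (1)

**Require:** $z^0\in\operatorname{dom}f$ with $F(z^0)=0$; $\ \lambda^0\in\mathbb R^p$; $\ \beta_0,\varepsilon>0$; $\ \gamma\in(0,1)$; $\ \alpha,\xi>1$.

**For** $k=0,1,2,\dots$

1. Let $\hat z^k=z^k$ if $\mathcal L_{\beta_k}(z^k,\lambda^k)\le f(z^0)$. Otherwise let $\hat z^k=z^0$.
2. By descent from $\hat z^k$, find an $\varepsilon$-stationary point $z^{k+1}$ of $\mathcal L_{\beta_k}(\cdot,\lambda^k)$.
3. Let $\lambda^{k+1}=\lambda^k+\beta_kF(z^{k+1})$.
4. If $\|F(z^{k+1})\|_\infty\le\varepsilon$, **return** $(z^{k+1},\lambda^{k+1})$.
5. Keep $\beta_{k+1}=\beta_k$ if
$$\|F(z^{k+1})\|_\infty\le\gamma\|F(z^k)\|_\infty. \tag{3}$$
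Otherwise let $\beta_{k+1}=\max\{\xi\beta_k,\ \beta_0(k+1)^\alpha\}$.

---

As in [4], the inner solver is left unspecified. Descent means that the value at $z^{k+1}$ does not exceed the value at $\hat z^k$. Since $\mathcal L_{\beta_k}(z^0,\lambda^k)=f(z^0)$, steps 1 and 2 guarantee that

$$
\mathcal L_{\beta_k}(z^{k+1},\lambda^k)\le f(z^0). \tag{4}
$$

In particular, $f(z^{k+1})$ is finite. Throughout, we write

$$
c:=f(z^0)-\inf f\in[0,\infty).
$$

**Theorem 1** ([4, Thm. 1]). *For every instance of the main problem, Algorithm 1 stops after finitely many iterations, and its output is an $\varepsilon$-KKT pair of (1).*

**Remark 2** (Step 2 is well defined). The function $g=\mathcal L_{\beta_k}(\cdot,\lambda^k)$ is lower semicontinuous, bounded below, and finite at $\hat z^k$. Hence $g+\frac t2\|\cdot-\hat z^k\|^2$ has a minimizer $z^+$ for every $t>0$. It satisfies $g(z^+)\le g(\hat z^k)$, and the subgradient $t(\hat z^k-z^+)\in\partial g(z^+)$ has squared norm at most $2t(g(\hat z^k)-\inf g)$. For small $t$, the point $z^+$ is thus an admissible output of step 2.

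## III. Multiplier growth via a difference of squares

### A. Cancelling the penalty

At every iteration that does not return, one has

$$
\|\lambda^{k+1}\|-\|\lambda^k\|
=\frac{\|\lambda^{k+1}\|^2-\|\lambda^k\|^2}{\|\lambda^{k+1}\|+\|\lambda^k\|}
\le\frac{2c\beta_k}{\varepsilon\beta_k}
=\frac{2c}{\varepsilon}.
$$

The bound on the denominator is the triangle inequality applied to step 3. The bound on the numerator is a rearrangement of (4), and is already used in the proofs of [5, Lem. 2.5], [4, Thm. 1] and [1, Thm. 4.2]. The new step is to take the quotient.

From the bound on the numerator, the proof in [4] proceeds in four stages:

- it uses $\beta_{k+1}\ge\beta_k$ to telescope the ratios $\|\lambda^k\|^2/\beta_k$;
- it converts these ratios into a bound on $\|F(z^{k+1})\|^2$;
- it separates bounded from unbounded penalties, and in the second case passes to the subsequence of penalty increases;
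- it takes a limit along that subsequence, using both a lower bound on $\beta_k$ and an upper bound on $\beta_{k+1}$.

With the quotient, no weighted ratio, case distinction or subsequence is needed, and $\beta_{k+1}$ is never compared with $\beta_k$. The only property of step 5 that we use is that a failure of (3) implies $\beta_{k+1}\ge\beta_0(k+1)^\alpha$.

### B. Arbitrary penalties

Because the estimate is independent of step 5, it applies to every penalty rule.

**Corollary 3.** *Replace step 5 with an arbitrary choice of $\beta_{k+1}>0$. If none of the iterations $0,\dots,k$ returns, then*

$$
\varepsilon\beta_k<\beta_k\|F(z^{k+1})\|_\infty\le 2\|\lambda^0\|+\frac{2c(2k+1)}{\varepsilon}. \tag{5}
$$

*In particular, the method can run forever only if $\beta_k=O(k)$.*

Linear growth is the exact threshold, even when the subproblems are solved globally.

**Example 4.** Let $n=p=1$ and $F(z)=z$. Let $f(0)=2$, $f(\pm1)=0$, and $f=\infty$ elsewhere. Run Algorithm 1 with the limiting parameters $\alpha=\xi=1$, with $z^0=0$, $\lambda^0=3$, $\beta_0=4$ and $\varepsilon<1$, and with global minimization in step 2. Then the method never stops, and for all $k\ge1$

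$$
z^k=(-1)^k,\qquad \lambda^k=(-1)^k(2k-1),\qquad \beta_k=4k. \tag{6}
$$

### C. The number of outer iterations

Birgin and Martínez [3] bound the number of ALM iterations by multiplying the number of penalty increases by the longest gap between them; see also [6, Thm. 5.3]. Those works keep the multipliers in a prescribed bounded set. Inequality (5) makes their counting argument available without such a safeguard.

**Corollary 5.** *Let*

$$
R:=1+\frac{2\varepsilon\|\lambda^0\|+4c}{\beta_0\varepsilon^2},
\qquad
\theta:=\frac1{\ln\min\{\xi,1/\gamma\}}.
$$

*Algorithm 1 performs at most $1+4\bigl(1+\theta\ln(16\theta^2R)\bigr)^2$ iterations, which is $O(\log^2(1/\varepsilon))$ as $\varepsilon\to0$. The same bound holds if the increase in step 5 is replaced with the classical update $\beta_{k+1}=\xi\beta_k$.*

## IV. Conclusions

The feasible-start ALM terminates because, until it does, the multiplier norm gains at most $2c/\varepsilon$ per iteration, whatever the penalty. This observation gives a short proof of [4, Thm. 1]. It also shows that either term of the maximum in step 5 suffices on its own: the polynomial term by the proof of Theorem 1, and the geometric term by Corollary 5. All bounds here count outer iterations; the cost of step 2 depends on the inner solver.

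## Appendix

We use the standard sum rule for a strictly differentiable summand, in the case where its gradient is zero.

**Fact A.1** ([8, Prop. 1.107], [9, Ex. 10.10]). *Let $g:\mathbb R^n\to\overline{\mathbb R}$ be lower semicontinuous and finite at $\bar z$. Let $\varphi:\mathbb R^n\to\mathbb R$ satisfy $\varphi(z)-\varphi(z')=o(\|z-z'\|)$ as $z,z'\to\bar z$. Then $\partial(g+\varphi)(\bar z)=\partial g(\bar z)$.*

### Proof of Theorem 1

*Termination.* Suppose that iteration $k$ does not return. By steps 3 and 4 and the triangle inequality,

$$
\|\lambda^{k+1}\|+\|\lambda^k\|\ \ge\ \beta_k\|F(z^{k+1})\|_\infty\ >\ \varepsilon\beta_k. \tag{A.1}
$$

Squaring step 3 and using (2) and (4) gives

$$
\|\lambda^{k+1}\|^2-\|\lambda^k\|^2
=2\beta_k\bigl(\mathcal L_{\beta_k}(z^{k+1},\lambda^k)-f(z^{k+1})\bigr)\ \le\ 2c\beta_k. \tag{A.2}
$$

Since $c\ge0$, dividing (A.2) by (A.1) yields

$$
\|\lambda^{k+1}\|-\|\lambda^k\|\ \le\ 2c/\varepsilon. \tag{A.3}
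$$

Now assume that no iteration returns. Then $\|\lambda^k\|=O(k)$ by (A.3), so $\beta_k=O(k)$ by (A.1). As $\alpha>1$, for all large $k$ we have $\beta_{k+1}<\beta_0(k+1)^\alpha$, which step 5 allows only if (3) holds. Hence $F(z^k)\to0$ and step 4 eventually returns, a contradiction.

*The output.* Let $(z^{k+1},\lambda^{k+1})$ be the returned pair, so that $\|F(z^{k+1})\|_\infty\le\varepsilon$. By step 3,

$$
\mathcal L_{\beta_k}(\cdot,\lambda^k)=\mathcal L(\cdot,\lambda^{k+1})+\varphi,
\qquad
\varphi(z):=\tfrac{\beta_k}2\|F(z)\|^2-\beta_k\langle F(z^{k+1}),F(z)\rangle .
$$

Factoring the difference of squares gives

$$
\varphi(z)-\varphi(z')=\beta_k\Bigl\langle \tfrac{F(z)+F(z')}2-F(z^{k+1}),\ F(z)-F(z')\Bigr\rangle .
$$

As $z,z'\to z^{k+1}$, the first factor tends to zero and the second is $O(\|z-z'\|)$, because $F$ is locally Lipschitz. By Fact A.1, the functions $\mathcal L_{\beta_k}(\cdot,\lambda^k)$ and $\mathcal L(\cdot,\lambda^{k+1})$ have the same subdifferential at $z^{k+1}$. This point is $\varepsilon$-stationary for the former by step 2, and therefore also for the latter. ∎

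### Proof of Corollary 3

Step 5 was not used in (A.1)–(A.3). Summing (A.3) gives $\|\lambda^j\|\le\|\lambda^0\|+2cj/\varepsilon$ for $j\le k+1$. Inserting the cases $j=k$ and $j=k+1$ into (A.1) gives (5). ∎

### Verification of Example 4

The first subproblem takes the values $-1,2,5$ at the points $-1,0,1$. Thus $z^1=-1$, $\lambda^1=-1$ and $\beta_1=4$, which is (6) for $k=1$.

If (6) holds for some $k\ge1$, then $\mathcal L_{\beta_k}(\cdot,\lambda^k)$ takes the values $1,\,2,\,4k-1$ at the points $-z^k,\,0,\,z^k$. Its unique minimizer is $z^{k+1}=-z^k$, so $\lambda^{k+1}=(-1)^{k+1}(2k+1)$. Both the stopping test and (3) fail, so $\beta_{k+1}=4(k+1)$. ∎

### Proof of Corollary 5

Suppose that none of the iterations $0,\dots,K-1$ returns, where $K\ge1$. By (5),

$$
\frac{\beta_k}{\beta_0}\cdot\frac{\|F(z^{k+1})\|_\infty}{\varepsilon}\le RK
\qquad(0\le k<K). \tag{A.4}
$$

Both factors on the left are at least $1$, so each is at most $RK$.

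Split $0,\dots,K-1$ into blocks of consecutive indices, starting a block whenever (3) fails. It fails at $k=0$, because $F(z^0)=0$. Each failure multiplies the penalty by at least $\xi$. If there are $m$ blocks, then (A.4) at the start of the last block gives $\xi^{m-1}\le RK$. For a block $k,\dots,k+s-1$, inequalities (3) and (A.4) give

$$
\varepsilon<\|F(z^{k+s})\|_\infty\le\gamma^{s-1}\|F(z^{k+1})\|_\infty\le\gamma^{s-1}\varepsilon RK .
$$

Thus both the number of blocks and their lengths are at most $1+\theta\ln(RK)$. It follows that

$$
\sqrt K\ \le\ 1+\theta\ln(RK)
\ =\ 1+\theta\ln(16\theta^2R)+2\theta\ln\frac{\sqrt K}{4\theta}
\ \le\ 1+\theta\ln(16\theta^2R)+\frac{\sqrt K}2,
$$

where the last step uses $\ln t\le t$. Hence $K\le4\bigl(1+\theta\ln(16\theta^2R)\bigr)^2$, and counting the returning iteration gives the stated bound. The term $\beta_0(k+1)^\alpha$ was not used, so the proof also covers the classical update. ∎
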